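# The Curse of Dimensionality for Robust 1-Nearest Neighbor Retrieval: Tight Bounds for Every Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

RetrievalGuard certifies 1-nearest neighbor (NN) retrieval against $\ell_2$ perturbations and leaves $\ell_p$ perturbations open. We determine the best $\ell_p$ guarantee available to any encoder $g:[0,1]^d\to\mathbb R^k$ that is shared by queries and reference images. Suppose that $g$ must serve every reference set in which differently labelled images are $s$ apart. For $2\le p\le\infty$, $s\le 1/4$ and $\mathrm{poly}(d)\le k\le e^d$, the optimal robust radius is
$$\Theta\big(s\,(\ln k/d)^{1/2-1/p}\big).$$
The impossibility result assumes no smoothing, continuity, margin, or bound on precision or computation. It also holds on average for $\ell_\infty$: on an explicit random reference set of polynomial size, an attack that never accesses the encoder defeats any given encoder with high probability. For every norm, we show that a robust encoder on $\mathbb R^d$ can be replaced by random Fourier features, at a constant loss in radius and a polynomial cost in dimension. Finally, separate query and reference encoders attain every $\ell_\infty$ radius below $s/2$ in dimension $2d+1$. Sharing the encoder therefore has an exponential cost.

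## 1 Introduction

An image retrieval system built by metric learning embeds the query and the reference images with one encoder and returns the nearest reference embedding. The encoder is fixed before the reference set is known, and it is usually tested on classes that never appeared in training.

Wu et al. (2022) made this pipeline provably robust. Their method, RetrievalGuard, averages the encoder over Gaussian noise and turns the resulting Lipschitz bound into an $\ell_2$ certificate. They list $\ell_p$ certificates as future work. The case $p=\infty$ matters most, since it is the usual threat model in empirical work on retrieval (Andriushchenko et al., 2022).

Converting an $\ell_2$ radius into an $\ell_p$ radius loses a factor $d^{1/2-1/p}$. Certificates based on randomized smoothing are known to suffer essentially this loss (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020; Wu et al., 2021). Those results concern one defense, so a different architecture or certificate might escape them. We show that for retrieval with a shared Euclidean encoder the loss is unavoidable, because the adversarial examples exist.

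**Challenges.** Retrieval depends only on the order of distances. An encoder may be discontinuous, may use unrelated scales in different regions, and may win each comparison by an arbitrarily small amount. Indeed, every ordering of the distances in a finite set is realizable in high enough dimension (Bilu & Linial, 2005). A lower bound must therefore use the dimension. It cannot follow from sign-rank alone, because two separate encoders solve the problem in dimension $2d+1$.

**Our setting.** A reference set is $s$-separated if images with different labels are at distance at least $s$. An encoder has radius $r$ if, for every $s$-separated reference set, every query within distance $r$ of a reference image retrieves the label of that image. Exact search in the input norm achieves every $r<s/2$. We ask how much of this radius survives in a $k$-dimensional embedding.

**Summary of contributions.**

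- Theoretically, we find the optimal $\ell_p$ radius up to absolute constants (Theorem 3.6). For $\ell_\infty$, radius $r$ requires $2k+1\ge\exp(\Omega(dr^2/s^2))$ whenever $r/s$ exceeds a constant times $d^{-1/2}$. We also prove that robust Recall@1 is close to zero on random reference sets of polynomial size (Theorem 3.9).
- Algorithmically, we give a random-feature encoder that attains the optimal radius. For every norm, encoders of this form are optimal up to a constant in the radius and a polynomial in the dimension (Theorem 3.10). Using two encoders removes the curse (Proposition 3.11).
- Numerically, for $224\times224$ color images, $\ell_\infty$ radius $4/255$ and separation $120/255$, a shared encoder needs more than $10^{15}$ dimensions. Two encoders need at most $301{,}057$.

## 2 Related Works

**Certified retrieval and randomized smoothing.** RetrievalGuard adapts Gaussian smoothing (Cohen et al., 2019) to embeddings. Xia et al. (2026) also certify smoothed features and apply them to top-1 retrieval. Among the limitations of smoothing cited above, Yang et al. (2020) is closest to ours, since it uses the geometry of embeddings to rule out good noise distributions. None of these works bounds the true robustness of arbitrary encoders.

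**Embedding dimension in retrieval.** Weller et al. (2025), Bangachev et al. (2026) and Agarwal et al. (2026) study the dimension needed to realize a relevance matrix. They choose query and document vectors separately, which makes our problem easy. Neyshabur et al. (2013) showed that asymmetric binary codes can be exponentially shorter than symmetric ones for a specially constructed similarity. Our separation allows real coordinates and concerns the standard $\ell_p$ threat models.

**Ordinal embeddings and metric cotype.** Alon et al. (2008) and Chatziafratis & Indyk (2023) study order-preserving embeddings of general finite metrics. Bilu & Linial (2005) bound the dimension of threshold embeddings of regular graphs by combining a spectral estimate with a trace inequality. Lemmas 3.2 and 3.3 follow that plan.

Comparing long axis-parallel steps with short diagonal steps is the idea behind metric cotype (Mendel & Naor, 2008). Naor (2006) used it to rule out quasisymmetric embeddings, which impose a quantitative gap between distances. Averaging an embedding into a shift-invariant kernel is due to Aharoni et al. (1985), and also underlies the work of Andoni et al. (2015) on sketching. Random Fourier features are due to Rahimi & Recht (2007).

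**Novelties and differences from earlier work.** We assume neither a gap between near and far distances nor a common threshold. We show that dimension $k$ itself creates a relative gap of order $1/k$ after averaging. To our knowledge, the resulting trade-off, its average-case form, and the reduction to shift-invariant kernels without a margin assumption are new.

## 3 The Limits of a Shared Encoder

We write $\Delta(x,y)=\|g(x)-g(y)\|_2^2$, $\alpha=1/2-1/p$ and $(t)_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants. Longer proofs are in the Appendix.

**Intuition.** Consider two random changes to an image. The first moves every pixel slightly, and the second moves a few pixels a long way. A robust encoder must rank the second change as larger. A spectral comparison shows that it is no larger on average. These facts are compatible only because the second change occasionally moves too few pixels to count. In dimension $k$, that rare event must have probability at least $1/(2k+1)$.

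### 3.1 Robustness guarantee for unseen reference sets

**Definition 3.1** (Robust encoder). Let $X\subseteq\mathbb R^d$ carry a norm $\|\cdot\|$. A function $g:X\to\mathbb R^k$ is $(r,s)$-robust if, for all $x,y,z\in X$,
$$\|y-x\|\le r\ \text{ and }\ \|z-x\|\ge s\quad\Longrightarrow\quad\Delta(y,x)<\Delta(y,z).$$
We denote by $r_p(d,k,s)$ the supremum of the $r$ for which some $g:[0,1]^d\to\mathbb R^k$ is $(r,s)$-robust in $\ell_p$.

Taking the reference set $\{x,z\}$ shows that this is equivalent to the guarantee in the Introduction. As in Wu et al. (2022), a tie has retrieval score 0. Cosine similarity and binary codes with Hamming distance are special cases.

The dimension enters through the following variant of Jung's inequality.

**Lemma 3.2.** *Let $g$ take values in $\mathbb R^k$, and let $y,y'$ be i.i.d. with finite support. If $\Delta(y,y')\le\tau(y)$ always, then*
$$\mathbb E\Delta(y,y')\le\frac{2k}{2k+1}\,\mathbb E\tau(y).$$

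*Proof.* Translate $g$ so that $u=g(y)$ and $u'=g(y')$ have mean zero. Let $\Sigma$ be their covariance and $W=\operatorname{tr}\Sigma$. Then $\mathbb E\Delta=2W$ and $S:=\mathbb E\tau-2W\ge0$.

Averaging the hypothesis over $y$ gives $\|u'\|_2^2\le W+S$ on the support. Hence $\langle u,u'\rangle\le W+S$, and
$$0\le\mathbb E\big[(\tau(y)-\Delta(y,y'))(W+S-\langle u,u'\rangle)\big]=S(W+S)-2\,\mathbb E\langle u,u'\rangle^2 .$$
The equality holds because $\langle u,u'\rangle$ is uncorrelated with any function of $y$ alone or of $y'$ alone. Since $\mathbb E\langle u,u'\rangle^2=\operatorname{tr}\Sigma^2\ge W^2/k$, we get $S(W+S)\ge2W^2/k$. This forces $S\ge W/k$, which is the claim. ∎

### 3.2 Building a hard family of images

Fix an integer $m\ge1$, put $n=2m$, and choose a spacing $b>0$ with $(n-1)b\le1$. Let
$$V=\{0,b,\dots,(n-1)b\}^d,$$
and number the levels of each coordinate $1,\dots,n$. To *flip* a coordinate is to replace its level $j$ by the unique level $j^*$ with $|j-j^*|=m$.

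A random *one-dimensional cell* equals each pair $\{j,j+1\}$ with probability $1/n$, and each of $\{1\}$ and $\{n\}$ with probability $1/(2n)$. A random *cell* of $V$ is a product of $d$ independent ones.

Let $Q$ be the walk on levels that moves up or down with probability $1/4$ each and otherwise stays, with moves off the ends cancelled. Two independent uniform points of a random cell have the same law as a uniform point of $V$ and its successor under $Q^{\otimes d}$.

**Lemma 3.3.** *Let $0<t\le d$ and $g:V\to\mathbb R^k$. Suppose that $\Delta(y,x)<\Delta(y,z)$ whenever $x,y$ share a cell and $z$ is obtained from $y$ by flipping at least $t$ coordinates. Then*
$$\mathbb P\Big(\mathrm{Bin}\big(d,\tfrac1{4m^2}\big)<t\Big)\ge\frac1{2k+1}.$$

*Proof.* Let $\lambda=1/(4m^2)$, and let $P$ be the chain that flips a level with probability $\lambda$. Its eigenvalues are $1$ and $1-2\lambda$.

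The eigenvectors of $Q$ are $j\mapsto\cos(\pi l(j-\frac12)/n)$, with eigenvalues $\cos^2(\pi l/(2n))$ for $0\le l<n$. By concavity, $\sin(\pi/(4m))\ge1/(\sqrt2m)$. So the eigenvalues with $l\ge1$ lie in $[0,1-2\lambda]$.

Both matrices are symmetric and fix the constants. Thus $0\preceq Q\preceq P$, and therefore $Q^{\otimes d}\preceq P^{\otimes d}$. One step of a symmetric chain $M$ from a uniform point has $\mathbb E_M\Delta=2\sum_{l=1}^k\langle g_l,(I-M)g_l\rangle$, with inner products under the uniform measure. Consequently
$$\mathbb E_{P^{\otimes d}}\Delta\le\mathbb E_{Q^{\otimes d}}\Delta .$$

Let $\tau(y)$ be the minimum of $\Delta(y,z)$ over all $z$ obtained by at least $t$ flips. By hypothesis, $\tau(y)>\Delta(y,x)\ge0$ whenever $x,y$ share a cell. Let $\eta$ be the binomial probability in the statement. Applying Lemma 3.2 in each cell,
$$(1-\eta)\,\mathbb E\tau\le\mathbb E_{P^{\otimes d}}\Delta\le\mathbb E_{Q^{\otimes d}}\Delta\le\frac{2k}{2k+1}\,\mathbb E\tau .$$
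Divide by $\mathbb E\tau>0$. ∎

### 3.3 Building a robust encoder

A *shift-invariant kernel* is a function $K(v)=\mathbb E\cos\langle\omega,v\rangle$, where $\omega$ is a random vector. We say that $K$ has *gap $\gamma$ at $(r,s)$* if, for some $\theta$,
$$K(v)\ge\theta+\gamma\ \text{ for }\|v\|\le2r,\qquad K(v)\le\theta\ \text{ for }\|v\|\ge s-2r .$$

> **Algorithm 1: Robust encoder from a kernel**
>
> **Input:** a kernel $K$ with gap $\gamma\in(0,1]$ at $(r,s)$.
>
> 1. Rescale so that $r=1$. Choose coordinates with $\|v\|_\infty\le\|v\|\le\|v\|_1$ (an Auerbach basis; the standard basis works for $\ell_p$).
> 2. Set $D=\lceil Cd\gamma^{-2}\ln(2d/\gamma)\rceil$ and $\epsilon=\sqrt{\gamma/(8d)}$. Draw independent copies $\omega_1,\dots,\omega_D$ of $\omega$.
> 3. With $\bar x$ the coordinatewise rounding of $x$ to $d^{-1}\mathbb Z^d$, **return**
> $$g(x)=\Big(\big(D^{-1/2}\cos\langle\omega_j,\bar x\rangle,\ D^{-1/2}\sin\langle\omega_j,\bar x\rangle\big)_{j\le D},\ \epsilon\bar x\Big).$$

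**Lemma 3.4.** *For any norm, with probability at least $0.99$, Algorithm 1 returns an $(r,s)$-robust encoder on all of $\mathbb R^d$. Its dimension is $O(d\gamma^{-2}\ln(2d/\gamma))$.*

*Proof.* Let $\hat K(v)=D^{-1}\sum_j\cos\langle\omega_j,v\rangle$. Two inputs whose roundings differ by $v$ have
$$\Delta=2-2\hat K(v)+\epsilon^2\|v\|_2^2 .$$
At most $(6d/\epsilon+1)^d$ lattice vectors satisfy $\epsilon\|v\|_2\le3$. By Hoeffding's inequality, each has $|\hat K(v)-K(v)|>\gamma/4$ with probability at most $2e^{-D\gamma^2/32}$. With probability at least $0.99$, none does.

Rounding moves a point by at most $1/2$. If $\|y-x\|\le1$, then $v=\bar y-\bar x$ has $\|v\|\le2$ and $\epsilon^2\|v\|_2^2\le\gamma/2$. Hence $\Delta(y,x)\le2-2\theta-\gamma\le4$.

If also $\|z-x\|\ge s$, then $v=\bar y-\bar z$ has $\|v\|\ge s-2$. Either $\epsilon\|v\|_2>3$ and $\Delta(y,z)>9$, or $\Delta(y,z)\ge2-2\theta-\gamma/2$. In both cases $\Delta(y,z)\ge\Delta(y,x)+\gamma/2$. ∎

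**Lemma 3.5.** *Let $2\le p\le\infty$, $s>0$ and $1\le t\le d$. In $\ell_p$, there is an explicit shift-invariant kernel with gap $e^{-2t}/2$ at $(r,s)$, where $r\ge\frac{s}{84}(t/d)^\alpha$.*

The proof is in Appendix A.

### 3.4 Calculating the optimal radius

**Theorem 3.6.** *Let $2\le p\le\infty$ and $0<s\le1/4$, and set*
$$R=s\,\min\Big\{1,\frac{\ln(2k+1)}{d}\Big\}^{1/2-1/p}.$$
*Then $r_p(d,k,s)\le70R$ for every $k\ge1$, and $r_p(d,k,s)\ge cR$ for $k\ge(Cd\ln(2d))^2$.*

*Proof.* Let $g$ be $(r,s)$-robust. Taking $y=z$ in Definition 3.1 shows that $r<s$. Put $L=\ln(2k+1)$ and $m=\lfloor\sqrt{d/(33L)}\rfloor$. If $m=0$, then $r<s\le6R$.

Otherwise, let $t=d/(8m^2)\ge1$ and $b=2s/(mt^{1/p})$. The grid fits in the cube because $2mb\le4s\le1$. Flipping at least $t$ coordinates moves a point by at least $2s$. Every cell has diameter at most
$$r_0=bd^{1/p}=2\cdot8^{1/p}\,s\,m^{-2\alpha}.$$

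Suppose that $r\ge r_0$. Every triple in Lemma 3.3 then satisfies $\|y-x\|_p\le r$ and $\|z-x\|_p\ge2s-r>s$, so that lemma applies. However, the Chernoff bound gives
$$\mathbb P\big(\mathrm{Bin}(d,\tfrac1{4m^2})<t\big)\le e^{-d/(32m^2)}<e^{-L},$$
a contradiction. Thus $r<r_0$. Since $m^2\ge d/(132L)$, we have $r_0\le70R$.

For the converse, Lemmas 3.4 and 3.5 give radius $\frac s{84}(t/d)^\alpha$ in dimension at most $Cd\ln(2d)e^{5t}$. Take $t=\min\{d,\frac1{10}\ln k\}$. If $C$ is large enough and $k\ge(Cd\ln(2d))^2$, then $t\ge1$ and this dimension is at most $k$. ∎

**Tightness of this bound.** The identity encoder has every radius below $sd^{-\alpha}/2$, by conversion from $\ell_2$. So no encoder improves on this conversion by more than $O((\ln(2k+1))^\alpha)$, and Algorithm 1 attains that improvement.

There is no curse for $1\le p\le2$. The $p$-stable kernel $\exp(-\|v\|_p^p/s^p)$ has gap $e^{-1/4}-e^{-9/16}>1/5$ at $(s/8,s)$. Lemma 3.4 then gives radius $s/8$ in dimension $O(d\ln(2d))$.

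*Remark 3.7.* The obstruction does not depend on single-pixel differences. Suppose that differently labelled images must differ by at least $s\le1/4$ in each of $t$ coordinates, where $4\ln(2k+1)<t\le d/8$. The same proof, with $m=\lfloor\sqrt{d/(8t)}\rfloor$ and $b=2s/m$, bounds the $\ell_\infty$ radius by $12s\sqrt{t/d}$. The identity already achieves every radius below $\frac12s\sqrt{t/d}$.

### 3.5 Random reference sets

Theorem 3.6 allows the bad reference set to depend on the encoder. We now draw both the reference set and the attack without looking at the encoder.

Draw a target $x$ uniformly from $V$. A *trial* consists of three steps.

1. Obtain $y$ from $x$ by one step of $Q$ in every coordinate.
2. Draw $i$ uniformly from $\{1,\dots,d\}$.
3. Obtain $z$ from $y$ by one step of $Q$ in coordinates $1,\dots,i-1$ and a flip of coordinate $i$.

Run $N$ trials $(y_j,z_j)$, independently given $x$. The reference set consists of $x$ and the distractors $z_1,\dots,z_N$, which all carry a second label. The attacker submits the queries $y_1,\dots,y_N$. By construction,
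$$\|y_j-x\|_\infty\le b,\qquad\|z_j-x\|_\infty\ge(m-1)b .$$

The spectral comparison in Lemma 3.3 need not survive when some images are discarded. We replace it by an inequality that does. For a function $\phi$ on $V$, let $\phi_A$ denote its average over a set $A$.

**Lemma 3.8.** *Let $\phi$ map $V$ into a Hilbert space, and let $w:V\to[0,\infty)$. For a random cell $A$ and one trial $(y,z)$,*
$$\mathbb E(\|\phi_A\|-w_A)_+^2\le e^{-d/(128m^2)}\,\mathbb E\|\phi(y)\|^2+d\,\mathbb E\big(\langle\phi(y),\phi(z)\rangle-w(y)w(z)\big)_+ .$$

**Theorem 3.9.** *Let $0<\varepsilon\le1/2$ and $T=2kd/\varepsilon$. Suppose that $m^2\le d/(C\ln T)$ and $N\ge T^C$. For every function $g:V\to\mathbb R^k$, with probability at least $1-\varepsilon$, some $j$ satisfies*
$$\Delta(y_j,z_j)\le\Delta(y_j,x).$$

The proofs are in Appendices B and C.

Take the largest admissible $m$ and assume $m\ge2$. The reference set is then $s$-separated with $s=(m-1)b$. Yet robust Recall@1 for the target is at most $\varepsilon$ at the $\ell_\infty$ radius
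$$b=O\big(s\sqrt{\ln(2kd/\varepsilon)/d}\big).$$
For fixed $\varepsilon$, this matches the construction in Theorem 3.6. The bound holds for every $g$, so it also holds for a secret random encoder drawn independently of the data.

### 3.6 Arbitrary norms

The success of random features in Theorem 3.6 is not special to $\ell_p$.

**Theorem 3.10.** *Fix any norm on $\mathbb R^d$ and $r>0$. If some function $g:\mathbb R^d\to\mathbb R^k$ is $(r,s)$-robust, then there is a shift-invariant kernel with gap $1/(1152k)$ at $(r/48,s)$. Consequently, Algorithm 1 gives an $(r/48,s)$-robust encoder of dimension $O(dk^2\ln(2dk))$.*

The proof is in Appendix D. The given encoder may have no uniform margin, whereas its replacement separates squared distances by $\Omega(1/k)$. Together with Lemma 3.4, this reduces encoder design for any norm to a convex problem: maximize the gap over the law of $\omega$.

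### 3.7 Removing the curse with two encoders

Now embed queries by $g_1$ and reference images by $g_2$, and use $\Delta(y,z)=\|g_1(y)-g_2(z)\|_2^2$ in Definition 3.1.

**Proposition 3.11.** *For every $r<s/2$, there is an $(r,s)$-robust pair of encoders on $[0,1]^d$. Its dimension is $2d+1$ for $\ell_\infty$, and $O(d+d^{1+1/p}/(s-2r))$ for finite $p$.*

*Proof.* For $\ell_\infty$, let $S(y,z)=\sum_i\cosh(a(y_i-z_i))$ with $a>\ln(2d)/(s-2r)$. Every triple in Definition 3.1 satisfies
$$S(y,x)\le de^{ar}<\tfrac12e^{a(s-r)}\le S(y,z).$$
By the addition formula, $S(y,z)=\langle u(y),v(z)\rangle$ with $u,v$ taking values in $\mathbb R^{2d}$.

For finite $p$, round each coordinate to the midpoint of one of $n>2d^{1/p}/(s-2r)$ equal intervals. Let $S$ be the $p$-th power of the rounded distance. Rounding changes each distance by less than $(s-2r)/2$, so $S(y,x)<S(y,z)$. This score is an inner product in dimension $nd$.

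In both cases, use the transformation of Bachrach et al. (2014). With $M=\sup\|v\|_2^2$, put
$$g_1=(-u,0),\qquad g_2=\big(v,\sqrt{M-\|v\|_2^2}\big).$$
Then $\Delta(y,z)=\|u(y)\|_2^2+M+2S(y,z)$. ∎

## 4 Numerical Consequences

Apply Lemma 3.3 with $t=1$ and $b=r$. If $(2m-1)r\le1$ and $s\le(m-1)r$, every $(r,s)$-robust shared encoder for $\ell_\infty$ satisfies
$$2k+1\ge e^{d/(4m^2)}.$$
The table evaluates this bound for $d=3\cdot224^2$ and $s=120/255$. The grids involved contain only valid 8-bit images.

| Radius $r$ | $m$ | One encoder needs | Two encoders need at most |
|---|---|---|---|
| $2/255$ | 64 | $k>4{,}800$ | $301{,}057$ |
| $4/255$ | 32 | $k>4\cdot10^{15}$ | $301{,}057$ |
| $8/255$ | 16 | $k>10^{63}$ | $301{,}057$ |

The last column counts dimensions only. The two-encoder construction has a small relative margin and requires more than standard floating-point precision.

## 5 Conclusion

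We determined the optimal $\ell_p$ radius of 1-NN retrieval with a shared Euclidean encoder. For $p>2$, the loss from converting an $\ell_2$ guarantee is unavoidable up to a power of $\ln k$, whatever defense is used. Separate query and reference encoders avoid it.

Our hard instances are synthetic. They rule out guarantees based on separation alone, but not guarantees that use the distribution of natural images or fit the encoder to the reference set. It remains open whether a single random distractor suffices in Theorem 3.9 when the attacker knows the encoder.

## References

Agarwal, Agrawal, Basu, Garg, Shiragur. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494, 2026.

Aharoni, Maurey, Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.*, 1985.

Alon, Bădoiu, Demaine, Farach-Colton, Hajiaghayi, Sidiropoulos. Ordinal embeddings of minimum relaxation. *ACM Trans. Algorithms*, 2008.

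Andoni, Krauthgamer, Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.

Andriushchenko et al. ARIA: Adversarially robust image attribution for content provenance. arXiv:2202.12860, 2022.

Bachrach et al. Speeding up the Xbox recommender system using a Euclidean transformation for inner-product spaces. *RecSys*, 2014.

Bangachev, Bresler, Kogan, Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

Bilu, Linial. Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory B*, 2005.

Blum, Dick, Manoj, Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

Chatziafratis, Indyk. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-k nearest neighbors. arXiv:2312.13490, 2023.

Cohen, Rosenfeld, Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

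Kumar, Levine, Goldstein, Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.

Mendel, Naor. Metric cotype. *Ann. of Math.*, 2008.

Naor. An application of metric cotype to quasisymmetric embeddings. arXiv:math/0607644, 2006.

Neyshabur et al. The power of asymmetry in binary hashing. *NIPS*, 2013.

Rahimi, Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

Weller, Boratko, Naim, Lee. On the theoretical limitations of embedding-based retrieval. Preprint, 2025.

Wu, Bojchevski, Kuvshinov, Günnemann. Completing the picture: Randomized smoothing suffers from the curse of dimensionality for a large family of distributions. *AISTATS*, 2021.

Wu, Zhang, Huang. RetrievalGuard: Provably robust 1-nearest neighbor image retrieval. *ICML*, 2022.

Xia, Ding, Kong, Yang, Jiang. Feature-space smoothing: Certified robustness of deep representations. arXiv:2601.16200, 2026.

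Yang, Duan, Hu, Salman, Razenshteyn, Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

## A Proof of Lemma 3.5

Let $\kappa_0$ be the Parzen window:
$$\kappa_0(u)=\begin{cases}1-6u^2+6|u|^3,&|u|\le1/2,\\ 2(1-|u|)_+^3,&|u|>1/2.\end{cases}$$
It is the normalized fourfold convolution of the indicator of $[-1/4,1/4]$. Its Fourier transform is therefore nonnegative, so it is a shift-invariant kernel. The formula gives
$$(1-6u^2)_+\le\kappa_0(u)\le(1-u^2)_+ .$$

Assume first that $p<\infty$. Let $W\ge1$ be random with $\mathbb P(W\ge w)=e^{1-w^p}$ for $w\ge1$, and put $\kappa(u)=\mathbb E\kappa_0(u/W)$. We have four estimates.

- If $|u|\le1/4$, then $\kappa(u)\ge1-6u^2\ge e^{-8u^2}$.
- If $|u|>1/4$, then $\kappa(u)\ge\frac58\mathbb P(W\ge4|u|)\ge e^{-|4u|^p}$.
- If $|u|\le2$, then $\kappa(u)\le1-\frac{u^2}4\mathbb P(W\le2)\le1-u^2/8\le e^{-|u/3|^p}$.
- If $|u|>2$, then $\kappa(u)\le\mathbb P(W\ge|u|)\le e^{-|u/3|^p}$.

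Set
$$a=\frac{s}{6(3t)^{1/p}},\qquad r=\frac a8\,t^{1/p}(t/d)^\alpha,\qquad K(v)=\prod_{i=1}^d\kappa(v_i/a).$$
Mixtures and products of shift-invariant kernels are again such kernels. Also, $r=\frac{s}{48\cdot3^{1/p}}(t/d)^\alpha\ge\frac s{84}(t/d)^\alpha$.

If $\|v\|_p\le2r$, then $\|v\|_2^2\le d^{2\alpha}(2r)^2=a^2t/16$ and $(4\|v\|_p/a)^p\le t$. Hence
$$K(v)\ge\exp\big(-8\|v\|_2^2/a^2-(4\|v\|_p/a)^p\big)\ge e^{-2t}.$$
If $\|v\|_p\ge s-2r\ge s/2$, then $K(v)\le\exp(-(s/(6a))^p)=e^{-3t}$. The gap is at least $e^{-2t}-e^{-3t}\ge e^{-2t}/2$.

For $p=\infty$, take $\kappa=\kappa_0$ and the same formulas with $1/p=0$. Near vectors have $\|v\|_\infty\le a/4$, so the first estimate gives $K(v)\ge e^{-t/2}$. Far vectors have $K(v)=0$. ∎

## B Proof of Lemma 3.8

A random *$i$-box* is a product of independent one-dimensional cells in the first $i$ coordinates and independent uniform levels in the others. Let $U_i=\mathbb E(\|\phi_A\|-w_A)_+^2$ for a random $i$-box $A$. Then $U_0\le\mathbb E\|\phi\|^2$, and $U_d$ is the quantity to be bounded.

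Let $\eta_i$ be the expectation of $(\langle\phi(y),\phi(z)\rangle-w(y)w(z))_+$, conditioned on the trial choosing coordinate $i$. We prove
$$U_i\le\Big(1-\frac1{32n^2}\Big)U_{i-1}+\eta_i.\tag{1}$$
Iterating (1) gives the lemma, because $n=2m$.

**Reduction to a line.** Fix all factors of an $(i-1)$-box except coordinate $i$. Let $H_j$ and $w_j$ be the averages of $\phi$ and $w$ over the box when that coordinate has level $j$. Define
$$\sigma_j=(\|H_j\|-w_j)_+,\qquad M=\max_j\sigma_j,\qquad E=\max_j\big(\langle H_j,H_{j^*}\rangle-w_jw_{j^*}\big)_+,$$
and, for $j<n$,
$$\Lambda_j=\frac{\sigma_j^2+\sigma_{j+1}^2}{2}-\Big(\frac{\|H_j+H_{j+1}\|-w_j-w_{j+1}}2\Big)_+^2 .$$
The cell probabilities give
$$U_{i-1}-U_i=\frac1n\,\mathbb E\sum_{j<n}\Lambda_j,\qquad U_{i-1}\le\mathbb EM^2 .$$

Given $i$, the pair $(y,z)$ is distributed as independent uniform points of a random $(i-1)$-box and of its flip in coordinate $i$. Bounding the maximum by a sum and applying Jensen's inequality gives $\mathbb E[E]\le n\eta_i$. Thus (1) follows once we show
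$$\sum_{j<n}\Lambda_j\ge\frac{M^2-8E}{32n}.\tag{2}$$

By the triangle inequality, $\Lambda_j\ge(\sigma_j-\sigma_{j+1})^2/4\ge0$. We may therefore assume $E<M^2/8$.

**Case 1: some $\sigma_j\le M/2$.** Cauchy–Schwarz gives $\sum_j\Lambda_j\ge M^2/(16n)$, which implies (2).

**Case 2: every $\sigma_j>M/2$.** Write $H_j=a_ju_j$, where $u_j$ is a unit vector and $a_j=w_j+\sigma_j$. Choose $l$ minimizing $a_l$. Since $w_{l^*}\le a_{l^*}$ and $\sigma_la_{l^*}\ge M^2/4\ge2E$,
$$a_la_{l^*}\big(1-\langle u_l,u_{l^*}\rangle\big)\ge a_la_{l^*}-w_lw_{l^*}-E\ge\sigma_la_{l^*}-E\ge\tfrac12\sigma_la_{l^*}.$$
Thus $a_l\|u_l-u_{l^*}\|^2\ge M/2$.

Let $h_j=(a_j+a_{j+1}-\|H_j+H_{j+1}\|)/2$. The identity
$$(a_j+a_{j+1})^2-\|H_j+H_{j+1}\|^2=a_ja_{j+1}\|u_j-u_{j+1}\|^2$$
yields
$$h_j\ge\frac{a_ja_{j+1}}{4(a_j+a_{j+1})}\|u_j-u_{j+1}\|^2\ge\frac{a_l}8\|u_j-u_{j+1}\|^2 .$$
Cauchy–Schwarz along the path from $l$ to $l^*$ gives $\sum_jh_j\ge M/(16n)$.

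Finally, with $\bar\sigma_j=(\sigma_j+\sigma_{j+1})/2\ge M/2$,
$$\Lambda_j\ge\bar\sigma_j^2-(\bar\sigma_j-h_j)_+^2\ge\tfrac M2\min\{h_j,\tfrac M2\}.$$
Summing gives $\sum_j\Lambda_j\ge\frac M2\min\{\sum_jh_j,\frac M2\}\ge M^2/(32n)$, which proves (2). ∎

## C Proof of Theorem 3.9

Set
$$\beta=\frac\varepsilon2,\qquad B=\lceil d\log_2n\rceil,\qquad J=15k+B+1,\qquad\delta=\frac{10^{-7}\beta^4}{dk^3J^3}.$$
Then $1/\delta\le T^{O(1)}$. For large enough $C$, the hypotheses give $e^{-d/(128m^2)}\le\delta$ and $e^{-N\delta^2}\le\beta$.

Let $G$ be the set of targets against which one trial rarely succeeds:
$$G=\big\{x:\ \mathbb P(\Delta(y,z)\le\Delta(y,x)\mid x)\le\delta^2\big\}.$$
All $N$ trials fail with probability at most $\mathbb P(x\in G)+e^{-N\delta^2}$. It suffices to show $\mathbb P(x\in G)<\beta$. Suppose otherwise.

**Step 1: local thresholds.** Let $\tau(y)$ be the least $t$ with $\mathbb P(\Delta(y,z)\le t\mid y)>\delta$. Then
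$$\mathbb P\big(\Delta(y,z)<\tau(y)\big)\le\delta.\tag{3}$$
Call an ordered pair $(y,x)$ *bad* if $x\in G$ and $\Delta(y,x)\ge\tau(y)$. Given $y$, the points $x$ and $z$ are independent. Hence
$$\delta\,\mathbb P\big((y,x)\text{ is bad}\big)\le\mathbb P\big(x\in G,\ \Delta(y,z)\le\Delta(y,x)\big)\le\delta^2 .$$
So two independent points of a random cell form a bad pair with probability at most $\delta$.

**Step 2: grouping the scales.** Let $q=1+1/(9k)$. For $y\in G$ with $\tau(y)>0$, let $\ell(y)$ be the largest integer power of $q$ not exceeding $\tau(y)$. The function $\ell$ takes at most $|V|\le2^B$ values. Rank them increasingly.

For each dyadic interval $I\subseteq\{1,\dots,2^B\}$, let the *class* $G_I$ consist of the points whose value has rank in $I$. Discard empty classes, and put $\ell_I=\min_{G_I}\ell$. Each point belongs to at most $B+1$ classes. By the standard dyadic decomposition, each set $\{y:\ell(y)\ge t\}$ is a union of at most $B+1$ classes.

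The Gaussian kernel is positive semidefinite. So there are unit vectors $\phi^I(y)$, for $y\in G_I$, with
$$\langle\phi^I(y),\phi^I(y')\rangle=e^{-\Delta(y,y')/\ell_I}.$$
Put $\phi^I=0$ outside $G_I$, and $w^I=e^{-1/2}\mathbf 1_{G_I}$. Since $\tau\ge\ell_I$ on $G_I$,
$$\big(\langle\phi^I(y),\phi^I(z)\rangle-w^I(y)w^I(z)\big)_+\le\mathbf 1\{y\in G_I,\ \Delta(y,z)<\tau(y)\}.$$
Apply Lemma 3.8 to every class, sum, and use (3):
$$Z:=\mathbb E_A\sum_I\big(\|\phi^I_A\|-w^I_A\big)_+^2\le(B+1)(\delta+d\delta)\le\frac{2\cdot10^{-7}\beta^3}{k^2J^2}.\tag{4}$$

**Step 3: a large class with small distances.** Let $\mu_A$ be the uniform measure on a cell $A$. The event $\mu_A(G)\ge\beta/2$ has probability at least $\beta/2$. The fraction of bad pairs in $A$ exceeds $4\delta/\beta$ with probability at most $\beta/4$. So, with probability at least $\beta/4$, the first event occurs and the second does not. Fix such a cell.

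Split $A\cap G$ at a median of $\tau$, including ties in both halves. Each half has $\mu_A$-measure at least $\beta/4$. By averaging, the lower half contains a point $y_0$ with
$$\mu_A\{x:(y_0,x)\text{ is bad}\}\le\xi:=16\delta/\beta^2 .$$
We have $\tau(y_0)>0$. Otherwise every $x\in G$ would give a bad pair, although $\xi<\beta/2$.

The upper half is covered by classes of two kinds:

- classes with a single value, lying in $[\ell(y_0),4\ell(y_0))$, of which there are at most $1+\ln4/\ln q\le15k$;
- at most $B+1$ classes with $\ell_I\ge4\ell(y_0)$.

One of these classes has $f:=\mu_A(G_I)\ge\beta/(4J)$. For independent uniform $y,y'\in A\cap G_I$, we claim
$$\mathbb P\big(\Delta(y,y')>q\ell_I\big)\le2\xi/f^2.\tag{5}$$
For a class of the first kind, a pair that is not bad has $\Delta(y,y')<\tau(y)<q\ell_I$. The pair is bad with probability at most $\xi/f^2$.

For a class of the second kind, neither $(y_0,y)$ nor $(y_0,y')$ is bad, except with probability at most $2\xi/f$. The triangle inequality then gives $\Delta(y,y')<4\tau(y_0)<q\ell_I$. This proves (5).

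**Step 4: using the dimension.** Draw $9k+1$ independent uniform points of $A\cap G_I$. By (5) and the choice of $\delta$, all pairs have $\Delta\le q\ell_I$, except with probability at most $90k^2\xi/f^2\le1/(30k)$.

When all pairs satisfy this bound, apply Lemma 3.2 to the empirical measure. The mean of $\Delta/\ell_I$ over pairs of distinct indices is then at most
$$q^2\frac{2k}{2k+1}\le1-\frac1{10k}.$$
Jensen's inequality and exchangeability give
$$\frac{\|\phi^I_A\|^2}{f^2}=\mathbb E\,e^{-\Delta(y,y')/\ell_I}\ge\Big(1-\frac1{30k}\Big)e^{-1+1/(10k)}\ge e^{-1}\Big(1+\frac1{20k}\Big).$$
Since $w^I_A=e^{-1/2}f$, we obtain
$$\|\phi^I_A\|-w^I_A\ge\frac f{100k}\ge\frac{\beta}{400kJ}.$$
Such a class exists for a set of cells of probability at least $\beta/4$. Therefore $Z\ge\beta^3/(640000\,k^2J^2)$, contradicting (4). ∎

## D Proof of Theorem 3.10

Rescale so that $r=1$. Then $s>2$. Otherwise the midpoint of two points at distance $s$ would be embedded strictly closer to each than to the other.

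**Step 1: a Lipschitz local scale.** Define
$$\rho(y)=\inf_{\|z-z'\|\ge2s+2}\ \max\big\{\|g(y)-g(z)\|_2,\ \|g(y)-g(z')\|_2\big\}.$$
It has three properties.

1. $|\rho(y)-\rho(y')|^2\le\Delta(y,y')$, by the triangle inequality.
2. If $\|y-y'\|\le1$, then $\Delta(y,y')\le\rho(y)^2$. Indeed, one of $z,z'$ is at distance at least $s$ from $y'$, and robustness applies with target $y'$ and query $y$.
3. If $\|y-y'\|\ge2s+2$, then $\Delta(y,y')\ge\rho(y)^2$, by taking $(z,z')=(y,y')$.

Properties 1 and 2 give $\rho(y')\le2\rho(y)$ whenever $\|y-y'\|\le1$. If $\rho$ vanished at one point, it would vanish everywhere and $g$ would be constant. Hence $\rho>0$.

**Step 2: a kernel with one threshold.** Put
$$\Gamma(y,y')=\frac{2\rho(y)\rho(y')}{\rho(y)^2+\rho(y')^2+2\Delta(y,y')}=2\int_0^\infty\rho(y)e^{-t\rho(y)^2}\,\rho(y')e^{-t\rho(y')^2}\,e^{-2t\Delta(y,y')}\,dt .$$
The integral shows that $\Gamma$ is positive semidefinite. Also $0\le\Gamma\le1$. Property 3 gives $\Gamma\le1/2$ when $\|y-y'\|\ge2s+2$.

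Now let $\|y-y'\|\le1$, and call the two scales $a\le a'$. Then $a'\le2a$ and $\Delta\le a^2$. Using $3a-a'\ge(a+a')/3$,
$$\Gamma(y,y')-\frac12=\frac{(a'-a)(3a-a')+2(a^2-\Delta)}{2(a^2+a'^2+2\Delta)}\ge\frac{a'^2-\Delta}{24a'^2}\ge\frac1{24}\Big(1-\frac{\Delta}{\rho(y)^2}\Big)\ge0 .$$

Suppose that $y,y'$ are i.i.d. on a finite set of diameter at most 1. On that set, $\rho^2$ varies by at most a factor 4. Lemma 3.2 with $\tau=\rho^2$ gives
$$\mathbb E\,\Gamma(y,y')\ge\frac12+\frac1{96(2k+1)}\ge\frac12+\gamma_0,\qquad\gamma_0:=\frac1{288k}.\tag{6}$$

**Step 3: averaging over translations.** Every abelian group has a translation-invariant mean on its bounded real functions. Let $\mathcal M$ be such a mean on $\mathbb R^d$, viewed as a discrete group, and define
$$K_0(v)=\mathcal M_x\,\Gamma(x,x+v).$$
Then $K_0(v-v')=\mathcal M_x\Gamma(x+v',x+v)$, so $K_0$ is even and positive definite. It is at least $1/2$ for $\|v\|\le1$, and at most $1/2$ for $\|v\|\ge2s+2$. Inequality (6) also holds with $K_0(y-y')$ in place of $\Gamma(y,y')$.

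**Step 4: making the gap uniform.** Choose a cubic lattice $\mathcal L$ so fine that rounding $x\mapsto\bar x$ moves every point by at most $1/12$. Let $\mathcal B$ be the finite set of lattice points of norm at most $1/3$.

Choose a probability measure $\mu$ on $\mathcal B$ minimizing $\mathbb E_{u,u'\sim\mu}K_0(u-u')$. Moving mass toward any $v\in\mathcal B$ cannot decrease this quantity. The first-order condition and (6) give
$$\mathbb E_{u\sim\mu}K_0(v-u)\ge\tfrac12+\gamma_0\qquad(v\in\mathcal B).$$

Let $u,u'$ be independent with law $\frac12(\delta_0+\mu)$, where $\delta_0$ is the point mass at zero. The function $K_1(v)=\mathbb EK_0(v+u-u')$ is even and positive definite.

For $v\in\mathcal B$, every argument $v+u-u'$ has norm at most 1. The mixture component with $u=0$ and $u'\sim\mu$ has weight $1/4$. Hence $K_1\ge\frac12+\gamma_0/4$ on $\mathcal B$. Moreover, $K_1(v)\le1/2$ for $\|v\|\ge2s+8/3$.

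**Step 5: restoring continuity.** Let $U$ be uniform on a fundamental cube of $\mathcal L$, and put
$$K_2(v)=\mathbb E\,K_1\big(\overline{U+v}-\overline U\big).$$
This function is continuous. It is even and positive definite because $K_2(v-v')=\mathbb EK_1(\overline{U+v}-\overline{U+v'})$.

The lattice vector $\overline{U+v}-\overline U$ lies within $1/6$ of $v$. Therefore
$$K_2(v)\ge\tfrac12+\tfrac1{1152k}\ \text{ for }\|v\|\le\tfrac16,\qquad K_2(v)\le\tfrac12\ \text{ for }\|v\|\ge2s+3 .$$
By Bochner's theorem, $K(v)=K_2(4v)/K_2(0)$ has the form $\mathbb E\cos\langle\omega,v\rangle$. Since $0<K_2(0)\le1$ and $(2s+3)/4\le s-1/24$, the kernel $K$ has gap $1/(1152k)$ at $(1/48,s)$. Lemma 3.4 completes the proof. ∎
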